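# Unlimited Sampling of Sparse Signals: A Logarithmic Sample Bound at Every Non-Resonant Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhandari, Krahmer and Raskar recover $K$ low-pass filtered spikes, up to a constant offset, from $2K+1+7D$ modulo samples taken at $2\pi e$ times the Nyquist rate. Here $D$ is the ratio of the amplitude bound to the folding threshold. We study the number of samples needed at an arbitrary prescribed rate, for periodic spikes and a filter that passes the harmonics $|m|\le M$, where $M\ge K$. Outside an explicit set of resonant sampling steps, finite modulo the period, at most $\max\{4M+12,\ 2\log_2D+8\}$ samples are needed, even below the Nyquist rate.

For $M=K$ we classify all rates. As $D\to\infty$, the required number is infinite, or at most $4K+1$, or equal to $2\log_qD+O(1)$ for an explicit integer $q$ determined by the rate. At every non-resonant rate, a polynomial-time algorithm unfolds $O(M+\log D)$ samples of sufficiently high precision. Finally, for the ideal low-pass filter and any oversampling factor of at least four, $O(K+\log D)$ samples ensure uniqueness however large $M$ is.

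**Index Terms:** Finite rate of innovation, lattice reduction, linear recurrences, modulo sampling, super-resolution.

## 1. Introduction

### 1.1. Sparse Signals and Modulo Samples

Consider a $\tau$-periodic train $s$ of at most $K$ real spikes per period, observed through a known real low-pass filter. In the variable $x=2\pi t/\tau$, the filtered signal is

$$
g(x)=\sum_{k=0}^{K-1}c_k\Psi(x-x_k),\qquad \Psi(x)=\sum_{|m|\le M}\psi_me^{imx}, \tag{1}
$$

where $\Psi$ is the periodized filter. We make the usual assumptions that $M\ge K\ge1$ and that $\psi_m\ne0$ for $|m|\le M$. Deconvolution and Prony's method then recover $s$ from $g$ [2].

A folding converter with threshold $\lambda$ and sampling step $T>0$ records

$$
y_n=\mathcal M_\lambda(g(n\theta)),\qquad \theta=2\pi T/\tau,\qquad 0\le n<N, \tag{2}
$$

where $\mathcal M_\lambda$ is reduction modulo $2\lambda$ into $[-\lambda,\lambda)$ [3]. Throughout, we assume $\|g\|_\infty\le\beta$ and write $D=\beta/\lambda\ge1$. The task is to find $g$ up to an additive constant in $2\lambda\mathbb Z$.

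### 1.2. Known Recovery Guarantees

Our starting point is the following result.

**Theorem 1** (Bhandari, Krahmer and Raskar [1]). *For a $\pi$-bandlimited filter $\psi$ and $\beta\ge\|\psi\|_\infty\|s\|_{TV}$, recovery up to multiples of $2\lambda$ is possible when $T\le1/(2\pi e)$ and $N\ge2K+1+7D$.*

Its proof passes from $2K+1$ unfolded samples to Fourier coefficients, so we read it with $M=K$. Section 3.4 shows that some restriction on the filter is needed.

Later guarantees for spikes are of three kinds.

1. *Bounds that depend on the amplitude.* Bhandari [4] uses $2(M+M_\lambda+1)$ samples of one period. The number of folds $M_\lambda$ can grow linearly with $D$. Guo and Bhandari [5] treat compactly supported kernels, with a step that shrinks as $D$ grows.
2. *Uniqueness at special rates.* Mulleti and Eldar [6] obtain uniqueness at any amplitude from a prime number of samples per period. Zhang et al. [7] characterize the steps $T=\tau/N$ for which a full period gives uniqueness, and decode by solving integer equations. These two papers are the closest to ours.
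3. *Additional hardware.* Several folding channels remove the condition on the rate [8].

For finite-energy bandlimited signals, infinitely many samples at any rate above Nyquist suffice [9, 10], and an energy bound makes recovery stable [11].

These results do not say how many samples a single converter needs at an arbitrary given rate.

### 1.3. Our Contribution

1. We replace the oversampling condition of Theorem 1 by the exclusion of finitely many steps modulo $\tau$, and its sample count by $\max\{4M+12,\ 2\log_2D+8\}$. For $M=K$, every excluded step fails for large $D$, and at every other step we find the growth in $D$ with its exact leading constant (Theorem 3).
2. We unfold $O(M+\log D)$ samples in polynomial time at every non-resonant rate (Theorem 4). The samples must be accurate to polynomially many bits. The rate enters this requirement only through its distance from the resonances.
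3. For the ideal filter with oversampling factor at least four, we prove uniqueness from $O(K+\log D)$ samples, uniformly in $M$ and $T$ (Theorem 5).

The main tool is a finite, quantitative form of Fatou's lemma on integer linear recurrences. Integer recurrences of fixed length were studied by Dubbini and Monge [12]. The cyclotomic obstruction that defines resonance comes from [6, 7]. Lattice formulations of related problems appear in [11, 13].

## 2. Unlimited Sampling of Periodic Bandlimited Signals

Let $N^*$ be the least $N$ such that any two signals (1), bounded by $\beta$ and having the same samples (2), differ by a constant. That constant then lies in $2\lambda\mathbb Z$. If $M\ge2K$ it is zero, because a nonzero measure with $2K$ atoms cannot have $2K$ consecutive vanishing Fourier coefficients.

A *ghost of length $N$* is a nonconstant real trigonometric polynomial

$$
h(x)=\sum_{|m|\le M}a_me^{imx}\quad\text{with}\quad h_n:=h(n\theta)\in\mathbb Z,\quad 0\le n<N.
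$$

If $N$ samples fail to separate $g$ from $g'$ in the above sense, then $(g-g')/2\lambda$ is a ghost of length $N$ bounded by $D$.

Put $z=e^{i\theta}$. We call $z$, and also $T$, *resonant* if $z=1$ or if $\{z^m:|m|\le M\}$ contains all primitive $d$-th roots of unity for some $d\ge2$.

Let $q=q(T)$ be the least reduced denominator of a rational number among

$$
2\cos\theta,\quad 2\cos2\theta,\quad\dots,\quad 2\cos M\theta,
$$

with $q=\infty$ if all of them are irrational.

**Lemma 1.** *A resonant $z$ is a root of unity of order at most $6M$. In particular, no step with $M\theta<\pi/3$ is resonant. If $z$ is not resonant, then the numbers $z^m$, $|m|\le M$, are distinct, and $q\ge2$.*

*Proof.* A resonant $z$ has some finite order $b$. Suppose $b>6M$. The Galois automorphism $z\mapsto e^{2\pi i/b}$ permutes the primitive $d$-th roots of unity, so each such root $\zeta$ has $|\arg\zeta|<\pi/3$. Then $0<|1-\zeta|<1$ for all of them. This is impossible because $\prod_\zeta(1-\zeta)$ is an integer.

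If two of the powers coincide, then $z$ has order $b\le2M$ and all $b$-th roots of unity occur, so $z$ is resonant. If $2\cos m\theta$ is an integer for some $1\le m\le M$, then $z^m$ has order $1,2,3,4$ or $6$. Each case gives resonance. ∎

At high rates, the finite differences of [1, 3] already give a logarithmic bound if one does not invert them. Working directly with differences is an idea also used in array processing [14]. For $M\theta<\pi/3$, set

$$
\alpha=2\sin(M\theta/2)<1,\qquad L=1+\left\lfloor\frac{\log D}{\log(1/\alpha)}\right\rfloor. \tag{3}
$$

**Proposition 1.** *Let $M\theta<\pi/3$, and let $h$ be a ghost of length $N$ with $\|h\|_\infty\le D$. Then $N<2M+L$, and $h$ agrees at the $N$ sample points with a real algebraic polynomial of degree less than $L$. Hence $N^*\le2M+L$.*

*Proof.* The Bernstein–Szegő inequality $h'^2+M^2h^2\le M^2\|h\|_\infty^2$ [15] shows that $\arcsin(h/\|h\|_\infty)$ is $M$-Lipschitz. Thus $\Delta h=h(\cdot+\theta)-h$ satisfies $\|\Delta h\|_\infty\le\alpha\|h\|_\infty$. Iterating gives $\|\Delta^Lh\|_\infty<1$.

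The integers $\Delta^Lh(n\theta)$, $0\le n<N-L$, therefore vanish, which yields the polynomial. If $N-L\ge2M$, the Vandermonde system

$$
\sum_{0<|m|\le M}a_m(z^m-1)^Lz^{mn}=0,\qquad 0\le n<2M,
$$

forces $h$ to be constant. ∎

In the setting of Theorem 1 we have $M\theta\le\pi T\le1/(2e)$. For $M=K$, this gives $N^*\le2K+1+0.6\ln D$. The argument stops working at $M\theta=\pi/3$, where differences cease to contract.

## 3. Unlimited Sampling of Sparse Signals at Arbitrary Rates

We first bound the length of a ghost by an arithmetic argument. We then construct spike trains that attain the bound, and turn the bound into a decoder.

### 3.1. Localized Unfolding without Oversampling

Each additional integer term of a recurrence contributes a factor to one fixed determinant.

**Lemma 2.** *Let $\mathcal R\subset\mathbb C\setminus\{0\}$ have $r\ge1$ elements, and let $d_n=\sum_{\rho\in\mathcal R}b_\rho\rho^n$ with all $b_\rho\ne0$. Suppose that $N\ge2r+1$ and that $d_0,\dots,d_{N-2}$ are integers. Then $\prod_{\rho}(X-\rho)$ has rational coefficients. If $\ell>0$ is the leading coefficient of its primitive integer multiple $F$, then $\ell^{N-2r}$ divides the nonzero integer*

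$$
H=\det(d_{i+j})_{0\le i,j<r}.
$$

*Proof.* The determinant $H$ is $\prod b_\rho$ times a squared Vandermonde determinant, so $H\ne0$. The lower coefficients $f_j$ of $\prod(X-\rho)$ solve the nonsingular integer system $\sum_{j<r}d_{i+j}f_j=-d_{i+r}$, $0\le i<r$. Hence they are rational.

Define an additive map on $\mathbb Z[X]$ by

$$
\Phi(f)=\Big(\sum_\rho b_\rho f(\rho)\rho^i\Big)_{0\le i<r}.
$$

Its kernel consists of the polynomials vanishing on $\mathcal R$. By Gauss's lemma, this is $F\,\mathbb Z[X]$.

Let $\Lambda_j$ be the image of the polynomials of degree less than $j$. Since $\Phi(X^j)=(d_{i+j})_i$, we have

$$
\Lambda_r\subset\Lambda_{r+1}\subset\dots\subset\Lambda_{N-r}\subset\mathbb Z^r,\qquad[\mathbb Z^r:\Lambda_r]=|H|.
$$

For $j\ge r$, the quotient $\Lambda_{j+1}/\Lambda_j$ is generated by $\Phi(X^j)$. A nonzero integer $a$ satisfies $a\Phi(X^j)\in\Lambda_j$ exactly when $a$ is the leading coefficient of an element of $F\,\mathbb Z[X]$ of degree $j$. This happens exactly when $\ell\mid a$. So each of the $N-2r$ steps from $\Lambda_r$ to $\Lambda_{N-r}$ has index $\ell$. ∎

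**Theorem 2** (Local unfolding theorem). *Let $T$ be non-resonant and $B\ge1$. Suppose a ghost of length $N\ge4M+1$ satisfies $|h_n|\le B$ for $0\le n<N$. Then $q<\infty$ and*

$$
N\le\max\{4M+11,\ 2\log_qB+7\}. \tag{4}
$$

*Proof.* Apply Lemma 2 to $d_n=h_{n+1}-h_n$ and

$$
\mathcal R=\{z^m:0<|m|\le M,\ a_m\ne0\}.
$$

This nonempty set consists of algebraic numbers, is closed under Galois conjugation, and omits $1$. If $z$ were a root of unity, $\mathcal R$ would contain all primitive $d$-th roots for some $d\ge2$, contrary to non-resonance. So $z$ is algebraic and is not a root of unity.

*Step 1: the frequencies.* We use four standard properties of the logarithmic Weil height $\operatorname{ht}$ of a nonzero algebraic number [16, Ch. 1]:

- It is invariant under Galois conjugation.
- It satisfies $\operatorname{ht}(z^m)=|m|\operatorname{ht}(z)$.
- It vanishes only at roots of unity.
- It equals the logarithm of the Mahler measure of the primitive minimal polynomial, divided by the degree.

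Any conjugate of $z^m\in\mathcal R$ has the form $z^{m'}$, and comparing heights gives $m'=\pm m$. Therefore

$$
\mathcal R=\{z^{\pm m}:m\in S\}
$$

for some $S\subset\{1,\dots,M\}$, and $2\cos m\theta$ is rational for each $m\in S$. In particular $q<\infty$.

*Step 2: the denominators.* Suppose $m\ge1$ and $2\cos m\theta=p_m/q_m$ in lowest terms. The primitive minimal polynomial of $z^m$ is $q_mX^2-p_mX+q_m$, whose Mahler measure is $q_m$. Hence

$$
\log q_m=2m\operatorname{ht}(z).
$$

It follows that $q=q_{m_0}$, where $m_0$ is the least such $m$.

The imaginary quadratic fields $\mathbb Q(z^m)$ and $\mathbb Q(z^{m_0})$ share the nonreal element $z^{mm_0}$, so they coincide. This field contains $z^{\gcd(m,m_0)}$, whose real part is therefore rational. By minimality $m_0\mid m$, and so $q_m=q^{m/m_0}$. With $\mu=|S|$, Gauss's lemma now gives

$$
\ell=\prod_{m\in S}q_m\ge q^{\mu(\mu+1)/2}.
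$$

*Step 3: the determinant.* We have $r=2\mu$ and $|d_n|\le2B$. Lemma 2 and Hadamard's inequality yield

$$
q^{\mu(\mu+1)(N-4\mu)/2}\le|H|\le(8\mu B^2)^\mu.
$$

Put $v=\log_qB$. Since $q\ge2$ and $8\mu\le8^{(\mu+1)/2}$, we obtain

$$
N\le4\mu+3+\frac{4v}{\mu+1}=7+2v+(\mu-1)\Big(4-\frac{2v}{\mu+1}\Big).
$$

If $v\le2(\mu+1)$, the first expression is at most $4M+11$. Otherwise the second is at most $7+2v$. ∎

### 3.2. Sufficient and Necessary Conditions for Sparse Recovery

For lower bounds, ghosts must be realized by pairs of sparse signals. Put

$$
\kappa=\|\Psi\|_\infty\big/\min_{|m|\le M}|\psi_m|.
$$

For the *ideal filter*, in which all $\psi_m$ are equal, $\kappa=2M+1$.

**Lemma 3.** *Let $M=K$, and let $h=\sum_{|m|\le K}a_me^{imx}$ be real with $\kappa\sum|a_m|\le D$. Then $2\lambda h=g-g'$ for two signals (1) whose spike trains have total variation at most $\beta/\|\Psi\|_\infty$.*

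*Proof.* Set $v_m=2\lambda a_m/\psi_m$, and choose $x_0$ so that $v_Ke^{iKx_0}$ is real. For $0\le j<2K$, put

$$
x_j=x_0+\frac{\pi j}{K},\qquad c_j=\frac1{2K}\sum_{m=-K+1}^{K}v_me^{imx_j}\in\mathbb R.
$$

Discrete Fourier inversion gives $\sum_jc_je^{-imx_j}=v_m$ for $-K<m\le K$. Conjugation gives the case $m=-K$.

Let $s$ consist of the first $K$ atoms, and let $s'$ consist of the other $K$ with reversed signs. Each has total variation at most $\frac12\sum|v_m|\le\beta/\|\Psi\|_\infty$. ∎

The lower bounds below therefore also hold under a total variation prior, as used in [1]. We arrive at the main result.

**Theorem 3** (Unlimited sampling at an arbitrary rate). *For every filter (1), every non-resonant $T$ and every $D\ge1$,*

$$
N^*\le
\begin{cases}
\max\{4M+12,\ 2\log_qD+8\}, & 2\le q<\infty,\\[2pt]
4M+1, & q=\infty.
\end{cases} \tag{5}
$$

*If $M=K$, then in addition:*

- *(a) $N^*\ge2K+1$ for every $T$.*
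- *(b) If $T$ is non-resonant and $q<\infty$, then $N^*>2\log_q\big(D/(2\kappa)\big)$. Thus $N^*=2\log_qD+O(1)$ as $D\to\infty$.*
- *(c) If $T$ is resonant and $D\ge2K\kappa$, then $N^*=\infty$.*
- *(d) If $2\cos\theta=\sqrt2-1$, then $N^*=4K+1$ for all sufficiently large $D$.*

*Proof.* Theorem 2 with $B=D$ gives (5). For the other claims we exhibit ghosts and apply Lemma 3.

(a) Take a small nonzero multiple of $\prod_{n=0}^{2K-1}\sin((x-n\theta)/2)$.

(b) We may assume $D\ge2\kappa$. Choose $1\le m\le K$ such that $2\cos m\theta$ has denominator $q$, and set

$$
J=\big\lfloor\log_q\big(D/(2\kappa)\big)\big\rfloor,\qquad h(x)=2q^J\cos\big(m(x-J\theta)\big). \tag{6}
$$

The number $2\cos jm\theta$ is an integer polynomial of degree $|j|$ in $2\cos m\theta$. Hence $h_n\in\mathbb Z$ for $0\le n\le2J$, and $N^*\ge2J+2$.

(c) If $z=1$, take $h=\cos x$. Otherwise choose one index $1\le m\le K$ for each set $\{z^m,z^{-m}\}$ of primitive $d$-th roots of unity, and let $h$ be the sum of the corresponding terms $2\cos mx$. Each $h_n$ is the $n$-th power sum of the primitive $d$-th roots, doubled if $d=2$. It is therefore an integer for every $n$. Also $\sum|a_m|\le2K$.

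(d) Since $-\sqrt2-1<-2$, every $2\cos m\theta$ with $m\ge1$ has a conjugate outside $[-2,2]$. So $z$ is not a root of unity and $q=\infty$.

Consider the recurrence with characteristic polynomial $\prod_{|m|\le K}(X-z^m)\in\mathbb Q(\sqrt2)[X]$. On $\mathbb Q^{4K}$ it imposes $2K-1$ equations over $\mathbb Q(\sqrt2)$, hence at most $4K-2$ rational equations. It therefore has a nonconstant integer solution, which is the sample vector of a ghost of length $4K$. ∎

The steps covered by (b) are dense. For $M=K$, a sample bound valid on a whole interval of steps, as in Theorem 1, must therefore grow at least logarithmically in $D$.

### 3.3. A Recovery Algorithm

Scale so that $2\lambda=1$. Let $\delta\le1$ be a power of two that bounds from below the distance from $z$ to the finite set of resonant points. Let $N$ be the least even integer with

$$
N\ge\max\{4M+12,\ 8\log_2D,\ 88\}. \tag{7}
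$$

Write $\prod_{|m|\le M}(X-\zeta^m)=\sum_jP_j(\zeta)X^j$, and define the annihilating matrix $A(\zeta)$ by

$$
(A(\zeta)u)_n=\sum_{j=0}^{2M+1}P_j(\zeta)u_{n+j},\qquad 0\le n\le N-2M-2.
$$

For $|\zeta|=1$, this matrix is real and has operator norm at most $2^{2M+1}$. Set

$$
\begin{gathered}
B=2^{N/2-4},\qquad d=2M(M+1),\qquad Y=4^{2M+1}NB^2,\\
\sigma=(dY)^{-d},\qquad\gamma=\min\{\delta,\sigma/3\}^{d/2}.
\end{gathered}
$$

Because Theorem 2 holds at every non-resonant point, it yields a uniform gap.

**Lemma 4.** *Every nonconstant $u\in\mathbb Z^N$ with $\|u\|_\infty\le B$ satisfies $\|A(z)u\|_2\ge\gamma$.*

*Proof.* Consider the integer Laurent polynomial $E(\zeta)=\sum_n(A(\zeta)u)_n^2$. Suppose it vanishes at a non-resonant point $\zeta$ of the unit circle. Then $A(\zeta)u=0$, so $u$ is the sample vector of a ghost for that rate. This contradicts (4), since $N\ge4M+12$ and $2\log_2B+7=N-1$. Hence $E\not\equiv0$, and all its zeros on the circle are at distance at least $\delta$ from $z$.

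Up to a power of $\zeta$, the function $E$ is an integer polynomial with nonzero constant term and degree at most $d$. The absolute values of its coefficients sum to at most $Y$, which also bounds its Mahler measure.

Mahler [17] proved that the roots of a squarefree integer polynomial of degree $n\ge2$ and measure at most $Y$ are at least $n^{-(n+2)/2}Y^{1-n}$ apart. Applied to the squarefree part, this shows that distinct zeros of $E$ are at least $\sigma$ apart.

Since $E$ is real on the circle, its zeros are invariant under $\zeta\mapsto1/\bar\zeta$. A zero at distance $\eta\in(0,1/2]$ from the circle is within $3\eta$ of its reflection, so $\eta\ge\sigma/3$.

Every zero is thus at distance at least $\min\{\delta,\sigma/3\}$ from $z$. The leading coefficient is a nonzero integer, so $|E(z)|\ge\gamma^2$. ∎

Put $W=\lceil3B/\gamma\rceil$ and $\varepsilon=4^{-M-1}/W$. We allow rational data $\tilde y\in[-1,1]^N$ of the form

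$$
\tilde y_n=g(n\theta)+\eta_n-k_n,\qquad k_n\in\mathbb Z,\quad|\eta_n|\le\varepsilon. \tag{8}
$$

This covers noise before or after folding, as well as rounding to $O(\log(1/\varepsilon))$ bits.

> **Algorithm 1: Unfolding at a Non-Resonant Rate**
>
> **Data:** $\tilde y$, $M$, $D$, $\delta$, and $z$ to $O(\log(1/\varepsilon))$ bits.
>
> **Result:** Unfolded samples, up to a common integer.
>
> 1. Compute a rational matrix $\tilde A$ with $\|\tilde A-A(z)\|\le\varepsilon$.
> 2. Reduce the lattice $\{(u,W\tilde Au):u\in\mathbb Z^N\}$ by LLL [18] with parameter $0.99$.
> 3. Apply the nearest-plane algorithm [19] to the target $(0,-W\tilde A\tilde y)$, obtaining $(\tilde k,W\tilde A\tilde k)$.
> 4. Return $\tilde y+\tilde k$.

**Theorem 4** (Efficient unfolding). *Let $T$ be non-resonant. Under (7) and (8), Algorithm 1 returns $g(n\theta)+\eta_n+c$, where the integer $c$ does not depend on $n$. Its running time is polynomial in $M$, $\log D$ and $\log(1/\delta)$, and*

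$$
\log(1/\varepsilon)=O\big(M^4(M+\log D)+M^2\log(1/\delta)\big).
$$

*Proof.* We first recall the approximation factor of Step 3. The Gram–Schmidt vectors of the reduced basis satisfy $\|b_j^*\|^2\le\sqrt2\,\|b_{j+1}^*\|^2$. If the output differs from a closest lattice point, let $i$ be the last basis coordinate in which they differ.

The two residuals agree along $b_j^*$ for $j>i$, and also orthogonally to the lattice. Along $b_i^*$, the closest point has residual at least $\|b_i^*\|/2$. Along each $b_j^*$, the output has residual at most $\|b_j^*\|/2$. The approximation factor is therefore at most

$$
\Big(\sum_{j=0}^{N-1}2^{j/2}\Big)^{1/2}\le2^{1+N/4}.
$$

The true fold counts satisfy $\|k\|_2\le3\sqrt N D$. Since $A(z)$ annihilates the samples of $g$,

$$
W\|\tilde A(k+\tilde y)\|_2\le W\varepsilon\sqrt N\,\big(D/2+1+2^{2M+1}\big)\le\sqrt N D.
$$

So the lattice point belonging to $k$ is within $4\sqrt N D$ of the target. For $u=\tilde k-k$, the triangle inequality gives

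$$
\|(u,W\tilde Au)\|_2\le12\cdot2^{N/4}\sqrt N D\le B.
$$

The last step uses $D\le2^{N/8}$ and $192\sqrt N\le2^{N/8}$, both of which follow from (7).

Thus $\|u\|_\infty\le B$ and $\|A(z)u\|_2\le B/W+\varepsilon B<\gamma$. By Lemma 4, $u$ is constant.

The estimate for $\varepsilon$ follows from $\log(dY)=O(N)$. All inputs to the lattice algorithms therefore have polynomial bit length. ∎

The algorithm does not use the values $\psi_m$, so it also applies during calibration of the filter. Once the offset is fixed, spike estimation proceeds as for unfolded samples with the same noise $\eta$.

### 3.4. Filters of Large Bandwidth

At a prescribed rate, $M$ cannot be replaced by $K$ for all filters.

**Proposition 2.** *For every $M$ and every non-resonant $T$, some filter (1) has $N^*>2M$, even for $K=1$ and $D=1$.*

*Proof.* Take $\Psi(x)=\prod_{n=0}^{2M-1}\sin((x-n\theta)/2)$. Up to nonzero factors, its coefficients are the Gaussian binomial coefficients $\binom{2M}{j}_z$. These are nonzero because $z^n\ne1$ for $1\le n\le2M$. The signals $\pm c\Psi$ both vanish at the first $2M$ sample points. ∎

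When $\tau>2M$, this $\Psi$ is the periodization of a $\pi$-bandlimited filter, which explains our reading of Theorem 1. For the ideal filter, however, the dependence on $M$ can be removed.

**Theorem 5** (Ideal filter of any bandwidth). *There is an absolute constant $C$ such that, for the ideal filter, every $M\ge K$ and every step with $M\theta<\pi/3$,*

$$
N^*\le C(K+L),
$$

*where $L$ is given by (3). In particular, $N^*=O(K+\log D)$ uniformly over $M\theta\le\pi/4$.*

*Proof.* Let $h=\sum_{k=1}^{2K}c_k\Psi(\cdot-x_k)$ be a ghost of length $N$ bounded by $D$, and put $J=K+L$. By Proposition 1, $N<2M+L$, and $h$ agrees at the sample points with a real polynomial $p$ of degree less than $L$. If $M<400J$, we are done. So assume $M\ge400J$, which gives $N\theta\le\pi$.

We will show that $h$ oscillates too much to agree with $p$ at many sample points.

*Step 1: separating the oscillation.* The filter is proportional to $\sin((M+\frac12)x)/\sin(x/2)$. With $Q(x)=\prod_{k=1}^{2K}\sin((x-x_k)/2)$, we therefore have

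$$
Q(x)h(x)=\operatorname{Re}\big(e^{i\nu x}V(e^{ix})\big),\qquad\nu=M+1-K, \tag{9}
$$

for a nonzero polynomial $V$ of degree less than $2K$. The entire function $G=Q\cdot(h-p)$ vanishes at all $N$ sample points. Set

$$
r=112\pi J/\nu\le1,\qquad I=[0,r],\qquad R=N\theta+2r<6.
$$

*Step 2: a set without cancellation.* Split $I$ into $56J$ intervals of length $2\pi/\nu$. Discard each interval whose interior contains a zero of $V(e^{ix})$ or a sign change of $Qp$. This removes at most $4K+L$ intervals.

Away from its zeros, each factor $e^{ix}-a$ has an argument of total variation at most $2\pi$ on $I$. So $\arg V(e^{ix})$ varies by more than $\pi/6$ on at most $24K$ of the remaining intervals. Discard these too. At least half of the original intervals survive.

On a surviving interval, $\nu x$ makes a full turn, while $\arg V(e^{ix})$ stays within $\pi/6$ of a constant and $Qp$ keeps one sign. On at least one sixth of that interval, (9) consequently has modulus at least $|V(e^{ix})|/2$ and sign opposite to that of $Qp$. Hence there is a set $\mathcal E\subset I$ of measure at least $r/12$ on which

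$$
|G(x)|\ge\tfrac12|V(e^{ix})|+|Q(x)p(x)|>0. \tag{10}
$$

*Step 3: growth from a good point.* Up to constant multiples, $V(e^{iw})$, $Q(w)$ and $p(w)$ are products of factors $\varphi$ of the forms

$$
e^{iw}-a,\qquad\sin((w-x_k)/2),\qquad w-a.
$$

There are at most $4J$ factors in total. Each satisfies $|\varphi'(w)|\le e^6$ for $|\operatorname{Im}w|\le6$.

Each also satisfies $|\varphi(x)|\ge|x-\xi_\varphi|/4$ on $I$ for some real $\xi_\varphi$. In the three cases, take for $\xi_\varphi$ a minimizer of $|\varphi|$ on $I$, the zero nearest to $r/2$, and $\operatorname{Re}a$, respectively.

For $x\in I\setminus\{\xi_\varphi\}$ and $|w-x|\le R$, it follows that

$$
|\varphi(w)|\le|\varphi(x)|\Big(1+\frac{4e^6R}{|x-\xi_\varphi|}\Big).
$$

Let $U(x)$ be the sum over all factors of the logarithm of the bracket. The mean of one summand over $\mathcal E$ is at most

$$
\frac{24}{r}\int_0^{r/24}\log\Big(1+\frac{4e^6R}{t}\Big)\,dt\le\log(C_1R/r)
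$$

for an absolute constant $C_1$. Choose $x_*\in\mathcal E$ with $U(x_*)\le4J\log(C_1R/r)$.

The entire extension of (9) is $\frac12\big(f(w)+\overline{f(\bar w)}\big)$, where $f(w)=e^{i\nu w}V(e^{iw})$. Together with (10), this gives

$$
|G(w)|\le2\,|G(x_*)|\,e^{\nu|\operatorname{Im}w|+U(x_*)},\qquad|w-x_*|\le R.
$$

*Step 4: counting zeros.* The sample points lie in this disc, and $|n\theta-x_*|\le n\theta+r$. The arithmetic mean of these distances is at most $R/2$, and hence so is their geometric mean. Jensen's formula yields

$$
N\log2\le\log2+\frac2\pi\nu R+4J\log(C_1R/r).
$$

Since $\nu\theta\le\pi/3$, we have $\frac2\pi\nu R\le\frac23N+448J$ and $R/r\le2+N/J$. Therefore

$$
\Big(\log2-\frac23\Big)\frac NJ\le449+4\log\big(C_1(2+N/J)\big).
$$

The logarithms are natural and $\log2>2/3$, so $N/J$ is bounded by an absolute constant. ∎

### 3.5. Numerical Illustration

The example in [1] has $K=3$, $\tau=10$, $T\approx0.0485$ and $D\approx13$, and uses $99$ samples. There $M\le5$, and (3) with $M=5$ gives $L=2$. By Proposition 1, $12$ exact samples already determine the filtered signal up to the offset.

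For a rate beyond the reach of Proposition 1, take the ideal filter with $M=K=1$ and $2\cos\theta=1/2$. Then $q=2$ and $\kappa=3$. The ghost (6) with $J=3$ has samples

$$
-11,\ -14,\ 4,\ 16,\ 4,\ -14,\ -11,\ 17/2,\ \dots
$$

so it stays invisible to the converter for seven samples. At $D=10^6$, the bounds (5) and (6) give $36\le N^*\le47$.

## 4. Conclusion

At every non-resonant rate, the number of modulo samples needed for a filtered spike train grows at most logarithmically with the dynamic range. For $M=K$, the resonant rates are exactly those at which recovery can fail with any number of samples. At all other rates, the leading constant of the logarithm is determined by $q(T)$.

Two limitations remain. The noise tolerance of Algorithm 1 is very small, and we do not claim that it is optimal. Theorem 5 proves uniqueness only, and requires more than threefold oversampling. An efficient decoder with its sample count, and an extension of that count to lower rates, are left open.
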